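# When does projection leave a k-means partition of curves unchanged?

Claude

*Autonomous unpublished manuscript*

**Abstract** – Curves are commonly clustered by applying k-means to their first $d$ coefficients in an orthonormal basis. We ask how large $d$ must be for this to return exactly the same partition of $n$ independent curves as k-means on the full curves. We consider exact minimizers, a fixed $k$, and finite mixtures of log-concave laws with overlapping groups and a unique, nondegenerate optimum. An explicit parameter, the sum of a bias term and a noise term, governs the answer. If it tends to zero, the partitions coincide with probability tending to one. If it tends to infinity and is not dominated by noise in a few directions, they differ. Under a further logarithmic condition, it is the order of the number of displaced curves. For Brownian curves in two groups, the threshold for $d$ is $n$ in the Fourier basis, $n^{1/2}$ in the Haar basis and $n^{1/3}$ in the principal component basis, and no fixed basis improves on the last order.

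**Index Terms** — Clustering, functional data, projections, k-means, exact partition, log-concave measures.

## 1 Introduction

### 1.1 An observation on temperature curves

Auder and Fischer [2] cluster the output curves of a thermal-hydraulic code after projecting them on four different bases. On their 100 temperature curves, the distortions differ by a factor of almost four, yet every basis produces the same partition. The partition is what their application uses, since a regression model is then fitted in each group. Their theory, however, concerns only the distortion.

This suggests a question. How many coefficients must be kept so that not a single curve changes cluster? When the groups overlap, some curves lie at distance of order $1/n$ from a boundary. The boundary itself fluctuates by $n^{-1/2}$, in infinitely many directions. The question therefore lies well below the resolution of the usual asymptotic theory.

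### 1.2 Clustering after projection

Let $X, X_1,\dots,X_n$ be independent with law $\mu$ on a separable Hilbert space $H$, and let $\mu_n$ be the empirical measure. Fix $k\ge2$. For $\mathbf c\in H^k$, put $\|\mathbf c\|^2=\sum_a\|c_a\|^2$ and
$$f_{\mathbf c}(x)=\min_a\|x-c_a\|^2,\qquad W(\mathbf c)=\int f_{\mathbf c}\,d\mu,\qquad W_n(\mathbf c)=\int f_{\mathbf c}\,d\mu_n .$$
Let $\Pi=\Pi_n$ be a deterministic orthogonal projection and $Q=I-\Pi$. For a labeling of the sample by $\{1,\dots,k\}$, let $V$, $V_\Pi$ and $V_Q$ be the within-cluster sums of squares of $(X_i)$, $(\Pi X_i)$ and $(QX_i)$, so that $V=V_\Pi+V_Q$.

Let $\sigma$ minimize $V$ and let $\tau$ minimize $V_\Pi$. The centroids $\hat{\mathbf c}$ of $\sigma$ minimize $W_n$. We study the number $N_n$ of indices at which $\sigma$ and $\tau$ differ, minimized over permutations of the labels.

Abraham, Cornillon, Matzner-Løber, and Molinari [1] prove consistency of k-means on spline coefficients, and Zhang and Parnell [22] survey the many later methods. The excess distortion is studied by Biau, Devroye, and Lugosi [4], Levrard [11], and Cao, Qi, and Wang [6]. Pollard [19] proves a central limit theorem for the centers, and Shamir and Tishby [20] describe the disagreement between clusterings of independent samples. Such results locate the centers to within $n^{-1/2}$ at best, which leaves about $\sqrt n$ curves undecided.

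Cohen, Elder, Musco, Musco, and Persu [7] and Makarychev, Makarychev, and Razenshteyn [15] reduce the dimension while preserving the cost up to a factor $1+\varepsilon$. Meilă [17] bounds the distance between good partitions of well-separated data. Delaigle, Hall, and Pham [8] choose projections that recover latent classes, which is a different target. We know of no earlier result on the event $N_n=0$ for overlapping groups.

In the present paper, we show that $W_n$ grows quadratically around its own minimizer down to distance $1/n$, and we deduce a threshold for the event $N_n=0$ (Section 2). We then find the best order of $d$ for polynomially decaying spectra (Section 3) and compare three bases on Brownian curves (Section 4). Proofs are gathered in Section 6.

## 2 Finite-dimensional projection and the sample partition

The following assumptions are in force throughout.

**(A1)** The law $\mu$ is a mixture, with positive weights, of $J<\infty$ log-concave laws, called components. We write $\Lambda$ for the index of the component from which $X$ is drawn.

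**(A2)** Up to relabeling, $W$ has a unique minimizer $\mathbf c^*$. For some $\alpha>0$, the function $W-\alpha\|\cdot\|^2$ is convex near $\mathbf c^*$.

Let $\mathcal C_a$ be the closed Voronoi cells of $\mathbf c^*$. Write $a\sim b$ if $a\ne b$ and $\mathcal C_a\cap\mathcal C_b\neq\emptyset$.

**(A3)** If $a\sim b$, every component gives positive mass to the set where $c_a^*$ is strictly the nearest center and $c_b^*$ is strictly the second nearest.

Assumption (A1) covers mixtures of Gaussian processes and series with independent uniform coefficients. Assumption (A2) is a form of Pollard's condition [19], and (A3) expresses that the groups overlap. Let $\Gamma$ be the covariance operator of $X$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and eigenfunctions $e_j$.

**Example 2.1** (Gaussian curves in two groups). Let $X$ be centered Gaussian with $\lambda_1>\lambda_2$, and let $k=2$. The optimal centers are $\pm u^*$, where $u^*=\sqrt{2\lambda_1/\pi}\,e_1$ (Luschgy and Pagès [14]). For centers $z\pm u$,
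$$W=\operatorname{tr}\Gamma+\|z\|^2+\|u\|^2-2\,\mathbb E|\langle X-z,u\rangle| .$$
The last term is a smooth function of $\langle\Gamma u,u\rangle>0$ and $\langle z,u\rangle$. With $u=u^*+v$, the second-order part of $W$ in the eigenbasis is
$$\|z\|^2-\tfrac2\pi z_1^2+v_1^2+\sum_{j\ge2}(1-\lambda_j/\lambda_1)v_j^2 .$$
This form is coercive, so (A1)–(A3) hold.

Our first result does not involve the projection.

**Proposition 2.1.** *There are $r,C>0$ such that, for every $K\ge1$,*
$$\liminf_{n\to\infty}\mathbb P\Big\{W_n(\mathbf c)-W_n(\hat{\mathbf c})\ge\frac\alpha8\|\mathbf c-\hat{\mathbf c}\|^2\ \text{ whenever }\ \frac Kn\le\|\mathbf c-\hat{\mathbf c}\|\le r\Big\}\ge1-\frac C{\sqrt K}.$$

To measure the effect of projecting, define the affine functions
$$m^{ab}_{\mathbf c}(x)=\|x-c_b\|^2-\|x-c_a\|^2,\qquad \ell^{ab}_{\mathbf c}(x)=\|Q(x-c_b)\|^2-\|Q(x-c_a)\|^2 .$$
Projection replaces the margin $m^{ab}_{\mathbf c}$ by $m^{ab}_{\mathbf c}-\ell^{ab}_{\mathbf c}$. Rescaling a margin moves no curve, so we remove the part of $\ell^{ab}_{\mathbf c}$ proportional to $m^{ab}_{\mathbf c}$ and set
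$$\beta(\mathbf c)=\max_{a\sim b}\ \min_{s\in\mathbb R^J}\big\|\ell^{ab}_{\mathbf c}(X)-s_\Lambda\, m^{ab}_{\mathbf c}(X)\big\|_{L^2}.$$
Let $\gamma_n$ be the operator norm of $Q\Gamma Q$ and $\Delta_n$ its Hilbert–Schmidt norm. The parameter of the problem is
$$\rho_n=n\,\beta(\mathbf c^*)+\sqrt n\,\Delta_n .$$
We write $N_n\asymp_P\rho_n$ if both $N_n/\rho_n$ and $\rho_n/N_n$ are $O_P(1)$.

**Theorem 2.1.** *Assume (A1)–(A3).*

1. *If $\rho_n\to0$, then $\mathbb P\{N_n=0\}\to1$.*
2. *If $\rho_n\to\infty$ and $\sqrt n\,\gamma_n=o(\rho_n)$, then $\mathbb P\{N_n=0\}\to0$.*
3. *If, in addition to the conditions of part 2, $\gamma_n\log^2n\to0$, then $N_n\asymp_P\rho_n$.*

The first term of $\rho_n$ is a bias, due to the discarded part of the optimal centers. The second comes from the sampling noise in the discarded part of the empirical centers. It is present even when the range of $\Pi$ contains $\mathbf c^*$, in which case projection does not increase the optimal distortion at all.

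The theorem applies to the ellipsoids of [2], and only a mean-square version of that constraint is needed.

**Corollary 2.1.** *Assume (A1)–(A3). Let $x_j$ be the coefficients of $X$ in an orthonormal basis, and let $\Pi$ keep the first $d=d_n$ of them. Suppose that $\mathbb E\sum_j\varphi_jx_j^2<\infty$, where $0\le\varphi_j\uparrow\infty$. If $\varphi_d\ge n$, then $\mathbb P\{N_n=0\}\to1$. The condition cannot be weakened to $\varphi_d\ge n^{1-\varepsilon}$ for any $\varepsilon>0$.*

For comparison, the distortion bound of [2] leads to $\varphi_d$ of order $\sqrt n$.

**Remark 2.1.** The side condition in part 2 cannot simply be dropped. Let $k=2$ and $X=\xi e_1$ with $\xi$ standard normal. Then $N_n=0$ whenever $\Pi e_1\ne0$, although $\rho_n=\sqrt n\,\gamma_n$ may diverge.

## 3 Basis selection

A suitable basis removes the bias term. The noise cannot be removed in this way.

**Theorem 3.1.** *Assume (A1)–(A3) and $\lambda_j\asymp j^{-\theta}$ with $\theta>1$. Put $d_n^*=n^{1/(2\theta-1)}$.*

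1. *If $\Pi$ has rank $d=o(d_n^*)$ and $\gamma_n\to0$, then $\mathbb P\{N_n=0\}\to0$.*
2. *If the range of $\Pi$ contains $e_1,\dots,e_d$ and the differences $c_a^*-c_b^*$, and if $d/d_n^*\to\infty$, then $\mathbb P\{N_n=0\}\to1$.*

The condition $\gamma_n\to0$ holds for the first $d$ elements of any fixed orthonormal basis as soon as $d\to\infty$. In Example 2.1, principal components alone attain the optimal order. They may also be estimated from a separate sample, as recommended in [2].

**Corollary 3.1.** *In Example 2.1, suppose that $\lambda_j\asymp j^{-\theta}$ with $\theta>1$. Let $\Pi$ project on the first $d$ eigenfunctions either of $\Gamma$ or, with $d\le n$, of $\hat\Gamma=n^{-1}\sum_{i\le n}X_i'\otimes X_i'$, where $(X_i')$ is an independent copy of the sample.*

*If $d/d_n^*\to\infty$, then $\mathbb P\{N_n=0\}\to1$. If $d\to\infty$ and $d=o(d_n^*)$, then $\mathbb P\{N_n=0\}\to0$. In the latter case, $N_n\asymp_P\sqrt n\,d^{1/2-\theta}$ provided that $d^\theta/\log^2n\to\infty$.*

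## 4 An example: Brownian curves

We compare three of the bases used in [2]. We take $d$ odd for the Fourier basis and a power of two for the Haar basis.

**Proposition 4.1.** *Let $X$ be Brownian motion in $L^2([0,1])$, let $k=2$, and let $d\to\infty$. Then $\mathbb P\{N_n=0\}$ tends to one if $d$ is of larger order than the threshold in Table 1, and to zero if $d$ is of smaller order. In the latter case, if also $d/\log^2n\to\infty$, the last row gives the order of $N_n$ in probability.*

| Basis | Fourier | Haar | Functional PCA |
|---|---|---|---|
| Threshold for $d$ | $n$ | $n^{1/2}$ | $n^{1/3}$ |
| Displaced curves | $n/d$ | $n/d^2$ | $\sqrt{n/d^3}$ |

Table 1: Thresholds and numbers of displaced curves.

The reconstruction error $\mathbb E\|QX\|^2$ is of order $1/d$ in all three bases, so its order does not predict these differences. The ranking agrees with the ranking by distortion that Auder and Fischer found for their temperature curves.

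## 5 Conclusion

Preserving a partition can require far more coefficients than preserving the optimal distortion. For Brownian curves in two groups, one principal component contains the optimal centers, whereas the sample partition needs about $n^{1/3}$ components.

Our results concern global minimizers and do not describe the output of Lloyd's algorithm. We have not treated bases computed from the very curves being clustered, nor the limit law of $N_n$ when $\rho_n$ is of order one.

## 6 Proofs

The letter $C$ denotes constants that never depend on $n$ or $\Pi$. We drop the index $n$ from $\rho_n,\gamma_n,\Delta_n$, and put
$$g(x)=(1+\|x\|^2)^{1/2},\qquad \omega^2=\operatorname{tr}(Q\Gamma Q)+1/n .$$
The $j$-th eigenvalue of $Q\Gamma Q$ is at most $\min(\lambda_j,\gamma)$. Hence $\gamma\to0$ implies $\omega\to0$.

### 6.1 Preliminary estimates

Fix a small closed ball $\mathcal B$ around $\mathbf c^*$ on which the convexity in (A2) holds. For some $L\ge1$, the quantities $f_{\mathbf c}(x)$, $m^{ab}_{\mathbf c}(x)$ and $(m^{ab}_{\mathbf c}-\ell^{ab}_{\mathbf c})(x)$ are $Lg(x)$-Lipschitz in $\mathbf c\in\mathcal B$.

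Every cell meets another one, so by (A3) every component charges the interior of every cell. After shrinking $\mathcal B$, there is $\kappa\in(0,1)$ such that
$$\nu\big(U^{ab}_{\mathbf c}\cap\{m^{ab}_{\mathbf c}>\kappa\}\big)\ge\kappa\tag{1}$$
for all components $\nu$, all $\mathbf c\in\mathcal B$ and all $a\neq b$. Here $U^{ab}_{\mathbf c}=U^{ba}_{\mathbf c}$ is the convex set $\{g\le1/\kappa\}$, intersected when $a\sim b$ with the half-spaces $\{m^{ae}_{\mathbf c}>\kappa\}$ and $\{m^{be}_{\mathbf c}>\kappa\}$ for $e\ne a,b$.

Call $w(x)=\|Tx+y\|$ a *gauge* if $T$ is a bounded operator into a Hilbert space. Write $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$. We use the following facts on log-concave laws.

- Log-concavity is preserved by affine images, conditioning on convex sets and weak limits. The support is convex, and $t\mapsto\nu\{q\le t\}$ is log-concave for continuous convex $q$ (Borell [5]).
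- For a gauge $w$ and $s\ge1$, one has $\nu\{w>su\}\le\nu\{w>u\}^{(s+1)/2}$ ([12], [9]). This passes to Hilbert spaces by monotone limits.
- A log-concave density on $\mathbb R$ with variance one is bounded by one [13].
- For affine $v$ with $\|v\|_\nu>0$, one has $\nu\{|v|\le t\|v\|_\nu\}\le Ct$ [9]. Hence, for every affine $v$,
$$\int_Uv^2\,d\nu\ge\|v\|_\nu^2/C\quad\text{whenever }\nu(U)\ge\kappa.\tag{2}$$

**Lemma 6.1.** *Let $\nu$ be a component, $\mathbf c\in\mathcal B$, $a\ne b$ and $m=m^{ab}_{\mathbf c}$.*

*(a) For $0<t\le1$, $\nu\{|m|\le t\}\ge t/C$. For gauges $v,w$ and $t>0$,*
$$\int v^2\,\mathbf 1\{|m|\le tw^2\}\,d\nu\le Ct\,\|v\|_\nu^2\|w\|_\nu^2 .$$

*(b) Let $a\sim b$, and let $y$ be affine and orthogonal to $m$ in $L^2(\nu)$, with $\|y\|_\nu=1$. For one of the two signs, every interval $I\subset[-1/C,1/C]$ satisfies*
$$\nu\big(U^{ab}_{\mathbf c}\cap\{\pm y>1/C\}\cap\{m\in I\}\big)\ge|I|/C .$$

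*(c) If $q$ is continuous, convex or concave, and $|q-m|\le\kappa^3g^2/2$, then $\nu\{|q|\le t\}\le Ct$ for all $t>0$.*

*Proof.* Suppose that $U$ is convex and that both sets $U\cap\{\pm m>\eta\}$ have mass at least $\eta$. The image of $\nu|_U$ under $m$ has a log-concave density. Since $\|m\|_\nu\le C$, this density exceeds a constant $1/C_\eta$ somewhere on each side of $[-\eta,\eta]$, and thus on the whole interval. So
$$\nu(U\cap\{m\in I\})\ge|I|/C_\eta\qquad\text{for } I\subset[-\eta,\eta].\tag{3}$$

(a) The first claim follows from (1) and (3). For the second, normalize $\|v\|_\nu=\|w\|_\nu=1$. By (1), the variance of $m$ is bounded below, so the slab $\{|m|\le u\}$ has mass at most $Cu$.

Apply (3) to $U=\{w\le\sqrt{2/\kappa}\}$ with $\eta=\kappa/2$. It shows that $U$ has conditional probability at least $1/C$ given the slab, for every $u>0$. The tail inequality for the conditional law then gives
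$$\nu\{|m|\le u,\ w\ge s\}\le Cue^{-s/C}\qquad(s\ge0).$$
The same holds for $v$. Splitting according to the integer part $j$ of $\max(v,w)$ bounds the integral by $Ct\sum_j(j+1)^4e^{-j/C}$.

(b) By (3), it suffices to find a uniform $\eta>0$ such that, for one sign, $U^{ab}_{\mathbf c}\cap\{\pm y>\eta\}$ meets each of $\{m>\eta\}$ and $\{m<-\eta\}$ in mass at least $\eta$.

Suppose that this fails along a sequence with $\eta\to0$. The laws of $(m,y)$ under $\nu(\cdot\mid U^{ab}_{\mathbf c})$ are log-concave with bounded second moments. A subsequence converges weakly, together with its second moments. The limit has convex support, with points on both sides of the axis $m=0$. By (2) and $\|y-sm\|_\nu\ge1$, this support lies in no line through the origin.

Its relative interior therefore contains a point $(0,y_0)$ with $y_0\ne0$. Both open quadrants adjacent to that point have positive mass, a contradiction.

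(c) By symmetry, take $q$ convex, and let $F(t)=\nu\{q\le t\}$. By (1), $F(-\kappa/2)\ge\kappa$. As $\log F$ is concave and nonpositive, $F$ is $C$-Lipschitz on $[-\kappa/4,\infty)$. ∎

Define the boundary layer
$$D(\mathbf c,r)=\Big\{x:\min_{a\ne b}|m^{ab}_{\mathbf c}(x)|\le Lr\,g(x)\Big\}.$$
Outside it, the nearest center has the same label for all $\mathbf c'\in\mathcal B$ within distance $r$ of $\mathbf c$. For $\mathbf c,\mathbf c'\in\mathcal B$, we have $D(\mathbf c',r')\subset D(\mathbf c,r)$ if $\|\mathbf c-\mathbf c'\|+r'\le r$. For $r\le1$, Lemma 6.1(a) gives
$$r/C\le\mu(D(\mathbf c,r))\le\int_{D(\mathbf c,r)}g^2\,d\mu\le Cr.\tag{4}$$

We also use Maurer's contraction inequality [16]. For 1-Lipschitz maps $\psi_i:\mathbb R^k\to\mathbb R$ and independent random signs, it states that
$$\mathbb E\sup_u\sum_i\epsilon_i\psi_i(u_i)\le\sqrt2\,\mathbb E\sup_u\sum_{i,a}\epsilon_{ia}u_{ia}.$$
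Now $f_{\mathbf c+\mathbf v}(x)-f_{\mathbf c}(x)$ is a 1-Lipschitz function of the vector $(\|v_a\|^2-2\langle x-c_a,v_a\rangle)_a$, and vanishes at $\mathbf v=0$. Symmetrization thus gives, for i.i.d. $Y_1,\dots,Y_l$, $\mathbf c\in\mathcal B$ and $r\le1$,
$$\mathbb E\sup_{\|\mathbf v\|\le r}\Big|\sum_{i\le l}\big[(f_{\mathbf c+\mathbf v}-f_{\mathbf c})(Y_i)-\mathbb E(f_{\mathbf c+\mathbf v}-f_{\mathbf c})(Y_i)\big]\Big|\le Cr\sqrt{l\,\mathbb Eg(Y_1)^2}.\tag{5}$$

From now on, sets of centers are labeled so as to be closest to $\mathbf c^*$.

**Lemma 6.2.** *For each $r>0$ there is $\zeta>0$ such that, with probability tending to one, $W_n(\mathbf c)\le W_n(\hat{\mathbf c})+\zeta$ implies $\|\mathbf c-\mathbf c^*\|\le r$. Moreover, $\|\hat{\mathbf c}-\mathbf c^*\|=O_P(n^{-1/2})$.*

*Proof.* The argument is classical. Let $\mathbf c^j$ be a minimizing sequence for $W$. Along a subsequence, $\|x-c^j_a\|^2\to\|x-c_a\|^2+t_a$ for all $x$. Here either $c_a$ is the weak limit of $c_a^j$ and $t_a=\lim\|c^j_a-c_a\|^2$, or $\|c_a^j\|\to\infty$ and we take $c_a=0$, $t_a=\infty$.

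By Fatou's lemma, $\mathbf c$ is optimal. Each open cell has positive mass, so every $t_a$ is zero. Minimizing sequences therefore converge to $\mathbf c^*$.

Next, $\sup_{\mathbf c}|W_n^{1/2}-W^{1/2}|$ is at most the quadratic Wasserstein distance between $\mu_n$ and $\mu$, which tends to zero almost surely. This proves the first claim. The second follows from (A2) and (5) by dyadic peeling [21, Theorem 3.2.5]. ∎

### 6.2 Proof of Proposition 2.1

We reveal the sample progressively, leaving the curves closest to the boundary for last.

Take $r_0$ small, and put $r_j=2^{-j}r_0$ and $\mathbf c^0=\mathbf c^*$. Given $\mathbf c^j$, let $B_j$ be the closed ball of radius $r_j$ around it, and let $D_j=D(\mathbf c^j,r_j)$. Let $\mathcal C_{j,a}$ be the part of the $a$-th cell of $\mathbf c^j$ outside $D_j$. Define
$$G_j(\mathbf c)=W(\mathbf c)-2\sum_a\Big\langle\int_{\mathcal C_{j,a}}(x-c^j_a)\,d(\mu_n-\mu),\ c_a\Big\rangle .$$
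Let $\mathbf c^{j+1}$ minimize this strongly convex function over the closed ball of radius $r_j/2$ around $\mathbf c^j$. Then $B_{j+1}\subset B_j$ and $D_{j+1}\subset D_j$.

Let $\mathcal F_j$ be generated by $\mathcal F_{j-1}$ and the pairs $(i,X_i)$ with $X_i\notin D_j$, starting from the trivial $\mathcal F_{-1}$. The point $\mathbf c^{j+1}$ is $\mathcal F_j$-measurable. By induction, given $\mathcal F_j$, the $n_j$ curves in $D_j$ are independent with law $\mu(\cdot\mid D_j)$.

It follows that $M_j=n_j/(n\mu(D_j))$, with $M_{-1}=1$, is a martingale, and that
$$\operatorname{Var}(M_j\mid\mathcal F_{j-1})\le M_{j-1}/(n\mu(D_j)).$$
By (4), $\mathbb E(M_j-1)^2\le C/(nr_j)$ and $\mathbb En_j\le Cnr_j$.

On $B_j$, up to a term independent of $\mathbf c$, the difference $W_n(\mathbf c)-G_j(\mathbf c)$ equals
$$\sum_a(\mu_n-\mu)(\mathcal C_{j,a})\|c_a-c^j_a\|^2+\int_{D_j}(f_{\mathbf c}-f_{\mathbf c^j})\,d(\mu_n-\mu).\tag{6}$$
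Since $\mathcal C_{0,a}\subset\mathcal C_{j,a}\subset\mathcal C_{0,a}\cup D_0$, the first term is at most $(Cr_0+o_P(1))r_j^2$ in absolute value, uniformly in $j$.

Center the second term at its conditional mean given $\mathcal F_j$. By (4) and (5), the expected supremum of its absolute value over $B_j$ is at most
$$\frac{Cr_j}{n}\,\mathbb E\sqrt{n_j}+Cr_j^2\,\mathbb E|M_j-1|\le\frac{Cr_j^2}{\sqrt{nr_j}} .$$
Fix $r_0$ small enough, apply Markov's inequality and sum over $j$. With probability at least $1-C/\sqrt K-o(1)$, the quantity (6) is then at most $\alpha r_j^2/512$ in absolute value on $B_j$, for every $j$ with $r_j\ge K/n$. By Lemma 6.2, we may also assume $\|\hat{\mathbf c}-\mathbf c^0\|\le r_0/8$.

Suppose that $\|\hat{\mathbf c}-\mathbf c^j\|\le r_j/8$ for such a $j$. Strong convexity and the optimality of $\hat{\mathbf c}$ give
$$\alpha\|\hat{\mathbf c}-\mathbf c^{j+1}\|^2\le G_j(\hat{\mathbf c})-G_j(\mathbf c^{j+1})\le\alpha r_j^2/256 .$$
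Thus $\|\hat{\mathbf c}-\mathbf c^{j+1}\|\le r_{j+1}/8$, and the bound propagates.

The point $\mathbf c^{j+1}$ is interior to the ball over which it was chosen, so it minimizes $G_j$ on all of $B_j$. If $r_j/4\le\|\mathbf c-\hat{\mathbf c}\|\le r_j/2$, then $\mathbf c\in B_j$ and
$$W_n(\mathbf c)-W_n(\hat{\mathbf c})\ge W_n(\mathbf c)-W_n(\mathbf c^{j+1})\ge\alpha\Big(\frac{3r_j}{16}\Big)^2-\frac{\alpha r_j^2}{256}\ge\frac\alpha8\|\mathbf c-\hat{\mathbf c}\|^2 .$$
This proves the proposition with $r=r_0/2$. ∎

Let $\mathcal G$ be the event on which the following all hold:

- the conclusion of Proposition 2.1;
- the implication of Lemma 6.2, with radius $r_0/4$;
- $\|\hat{\mathbf c}-\mathbf c^*\|\le K/\sqrt n$ and $\max_ig(X_i)\le K\log n$.

Since $\liminf_n\mathbb P(\mathcal G)\to1$ as $K\to\infty$, we may work on $\mathcal G$ with $K$ fixed and $n$ large. Constants in bounds that are restricted to $\mathcal G$ may depend on $K$.

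On $\mathcal G$, suppose that one curve $x$ with $g(x)\le K\log n$ is added or deleted. Any optimal centroids $\mathbf c'$ of the new sample satisfy
$$\|\mathbf c'-\hat{\mathbf c}\|\le K_1g(x)/n,\qquad K_1=\max(K,8L/\alpha).\tag{7}$$
Indeed, optimality gives $n(W_n(\mathbf c')-W_n(\hat{\mathbf c}))\le|f_{\mathbf c'}(x)-f_{\hat{\mathbf c}}(x)|$. The right side is $O(\log^2n)$, so $\|\mathbf c'-\mathbf c^*\|\le r_0/4$. It is then at most $Lg(x)\|\mathbf c'-\hat{\mathbf c}\|$, and Proposition 2.1 gives (7).

We denote by $\hat{\mathbf c}^{(i)}$ and $\hat{\mathbf c}^+$ the optimal centroids after deleting $X_i$ and after adding an independent $X_{n+1}$. Both are selected by a fixed rule that is symmetric in the observations used.

### 6.3 The size of $\beta(\hat{\mathbf c})$

Put $p_a=\mu(\mathcal C_a)$. Optimal centers are the means of their cells, so Jensen's inequality gives
$$\langle c_a^*-\mathbb EX,v\rangle^2\le\langle\Gamma v,v\rangle/p_a\qquad(v\in H).\tag{8}$$
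Fix $a\ne b$, and write $\delta=c_a^*-c_b^*$ and $z=(c_a^*+c_b^*)/2$. Let $\hat\delta$ and $\hat z$ be their empirical versions.

**Lemma 6.3.** *For deterministic bounded operators $T=T_n$ from $H$ into a Hilbert space,*
$$\|T(\hat c_a-c_a^*)\|=O_P\big(\|T\Gamma^{1/2}\|_{HS}/\sqrt n\big).$$
*If $\|T\Gamma^{1/2}\|=o(\|T\Gamma^{1/2}\|_{HS})$, then with probability tending to one,*
$$\|T\hat\delta\|\ge\big(\|T\delta\|+\|T\Gamma^{1/2}\|_{HS}/\sqrt n\big)/C .$$

*Proof.* Normalize $\|T\Gamma^{1/2}\|_{HS}=1$, and put $\chi=\|T\Gamma^{1/2}\|$, so that $\|T\Gamma T^*\|_{HS}\le\chi\le1$. Let $D=D(\mathbf c^*,K/\sqrt n)$ and $R_i=T(X_i-c_a^*)\mathbf 1_D(X_i)$. The size $\hat n_a$ of cluster $a$ satisfies $\hat n_a/n\to p_a$ in probability. On $\mathcal G$,
$$\hat n_aT(\hat c_a-c_a^*)=\sum_iT(X_i-c_a^*)\mathbf 1_{\mathcal C_a}(X_i)+\sum_i\epsilon_iR_i$$
for some $\epsilon_i\in\{0,\pm1\}$. The first sum is centered and is $O_P(\sqrt n)$.

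Lemma 6.1(a) and (8) give $\mathbb E\,R_1\otimes R_1\preceq Cn^{-1/2}T\Gamma T^*$. By the Cauchy–Schwarz inequality,
$$\mathbb E|\langle R_1,R_2\rangle|\le\mu(D)\,\|\mathbb E\,R_1\otimes R_1\|_{HS}\le C\chi/n .$$
Hence $\mathbb E\max_\epsilon\|\sum_i\epsilon_iR_i\|^2\le C(\sqrt n+n\chi)$, which proves the first claim.

If $\chi\to0$, it follows that $\sqrt n\,T(\hat\delta-\delta)=Z+o_P(1)$, where $Z$ is $n^{-1/2}$ times a sum of $n$ independent copies of
$$Y=T(X-c_a^*)\mathbf 1_{\mathcal C_a}(X)/p_a-T(X-c_b^*)\mathbf 1_{\mathcal C_b}(X)/p_b .$$
This variable is centered and $\mathbb E\|Y\|^4\le C$. By (2) and (8), its covariance lies between $T\Gamma T^*/C$ and $C\,T\Gamma T^*$. Therefore $\operatorname{Var}\|Z\|^2\le C(1/n+\chi^2)$ and $\mathbb E\langle Z,v\rangle^2\le C\chi^2\|v\|^2$. We obtain
$$n\|T\hat\delta\|^2=(1+o_P(1))\big(n\|T\delta\|^2+\mathbb E\|Y\|^2\big),$$
and $\mathbb E\|Y\|^2\ge1/C$. ∎

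**Lemma 6.4.** *One always has $\beta(\mathbf c^*)\le C\gamma$ and $\beta(\hat{\mathbf c})=O_P((\rho+\omega)/n)$. Under the conditions of part 2 of Theorem 2.1, $\mathbb P\{\beta(\hat{\mathbf c})\ge\rho/(Cn)\}\to1$.*

*Proof.* Fix $a\sim b$, and define $T_0:H\to L^2$ by $T_0v=2\langle X-z,Qv\rangle$. By (8), the operator and Hilbert–Schmidt norms of $T_0\Gamma^{1/2}$ are of exact order $\gamma$ and $\Delta$. Also $\|T_0\delta\|\le C\gamma$. Since $\ell^{ab}_{\mathbf c^*}(X)=T_0\delta$, the first claim follows.

Next,
$$\ell^{ab}_{\hat{\mathbf c}}(X)=T_0\hat\delta+2\langle z-\hat z,Q\delta\rangle+2\langle Q(z-\hat z),Q(\hat\delta-\delta)\rangle .$$
By Lemma 6.3, applied to $\langle\cdot,Q\delta\rangle$ and to $Q$, the last two terms are $O_P(\gamma/\sqrt n+\omega^2/n)$.

By (1), the coefficients $s$ in the definition of $\beta(\hat{\mathbf c})$ may be restricted to $|s_\Lambda|\le C\|\ell^{ab}_{\hat{\mathbf c}}\|_\mu$. Replacing $m^{ab}_{\hat{\mathbf c}}$ by $m^{ab}_{\mathbf c^*}$ there thus changes the minimum by at most $C\|\ell^{ab}_{\hat{\mathbf c}}\|_\mu\|\hat{\mathbf c}-\mathbf c^*\|$. This is again $O_P(\gamma/\sqrt n+\omega^2/n)$.

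Let $T_{ab}$ be $T_0$ followed by the projection on the orthogonal complement of $\{s_\Lambda m^{ab}_{\mathbf c^*}(X):s\in\mathbb R^J\}$. We have shown that
$$\beta(\hat{\mathbf c})=\max_{a\sim b}\|T_{ab}\hat\delta\|+O_P(\gamma/\sqrt n+\omega^2/n),\qquad\beta(\mathbf c^*)=\max_{a\sim b}\|T_{ab}\delta\| .$$
Lemma 6.3 now gives the upper bound.

Under the conditions of part 2, the remainder is $o_P(\rho/n)$. Passing to subsequences, we may assume that either $\sqrt n\Delta=o(\rho)$ or $\gamma=o(\Delta)$. In the first case, the first claim of Lemma 6.3 gives the lower bound. In the second, $\|T_{ab}\Gamma^{1/2}\|_{HS}^2\ge4\Delta^2-CJ\gamma^2$, and its second claim applies. ∎

### 6.4 Proof of Theorem 2.1: upper bounds

Assume $\gamma\log^2n\to0$, which is automatic if $\rho\to0$. Put $\varepsilon=(\rho+\omega)/n$. By Lemma 6.4, we may add the condition $\beta(\hat{\mathbf c})\le K\varepsilon$ to $\mathcal G$.

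**Step 1: counting curves near the empirical boundary.** For $a\sim b$, write
$$\ell^{ab}_{\mathbf c}=s^{ab}_{\mathbf c,\Lambda}\,m^{ab}_{\mathbf c}+y^{ab}_{\mathbf c}\tag{9}$$
for the orthogonal decomposition that defines $\beta(\mathbf c)$. On a component $\nu$, the coefficient is $\int\ell m\,d\nu/\int m^2d\nu$.

The gauge $\tilde g=(g^2+\|Q(x-\mathbb EX)\|^2/\omega^2)^{1/2}$ has bounded second moment. On the ball $\|\mathbf c-\mathbf c^*\|\le2K/\sqrt n$, (8) gives $\|Q(c_a-\mathbb EX)\|\le C\omega$. On this ball, $\ell^{ab}_{\mathbf c}(x)$ is therefore bounded by $C\omega g(x)$ and is $C\omega\tilde g(x)$-Lipschitz in $\mathbf c$.

It follows that the coefficients in (9) are bounded by $C\omega$ and are $C\omega$-Lipschitz. Hence $y^{ab}_{\mathbf c}(x)$ is $C\omega\tilde g(x)$-Lipschitz, and $\beta$ is $C\omega$-Lipschitz.

Define
$$w_i^2=\tilde g^2+\sum_{a\sim b}\big(y^{ab}_{\hat{\mathbf c}^{(i)}}\big)^2\big/\beta(\hat{\mathbf c}^{(i)})^2,$$
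omitting the sum if $\hat{\mathbf c}^{(i)}\notin\mathcal B$ or the denominator vanishes. On each component, $w_i$ is a gauge with bounded second moment, and it depends only on the other curves. We also write $w_i$ for its value at the $i$-th observation.

By (7), on $\mathcal G$ we have $\beta(\hat{\mathbf c}^{(i)})\le C\varepsilon g(X_i)$. Thus
$$|y^{ab}_{\hat{\mathbf c}}(X_i)|\le C\varepsilon w_i^2\qquad(a\sim b).\tag{10}$$

Put $Z(t)=\sum_iw_i^2\,\mathbf 1\{\min_{a\ne b}|m^{ab}_{\hat{\mathbf c}}(X_i)|\le tw_i^2\}$. By (7), replacing $\hat{\mathbf c}$ by $\hat{\mathbf c}^{(i)}$ changes the margins of $X_i$ by at most $Cw_i^2/n$. Lemma 6.1(a), applied conditionally on the other curves, gives
$$\mathbb E[Z(t)\mathbf 1_{\mathcal G}]\le Cnt\qquad(t\ge1/n).\tag{11}$$

**Step 2: comparing the partitions.** Let $\bar{\mathbf c}$ be the centroids in $H$ of the clusters of $\tau$, an empty cluster receiving a copy of another centroid. Put
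$$h=\|\bar{\mathbf c}-\hat{\mathbf c}\|,\qquad S=\{i:\sigma_i\ne\tau_i\},\qquad\Theta=V(\tau)-V(\sigma).$$
Since $V_\Pi(\tau)\le V_\Pi(\sigma)$,
$$n(W_n(\bar{\mathbf c})-W_n(\hat{\mathbf c}))\le\Theta\le V_Q(\tau)-V_Q(\sigma).\tag{12}$$
Bound $V_Q(\tau)$ by using $Q\,\mathbb EX$ as a common center. The right side of (12) is then at most
$$\sum_a\hat n_a\|Q(\hat c_a-\mathbb EX)\|^2\le C(n\gamma+1).$$
On $\mathcal G$, this gives $h^2\le C(\gamma+1/n)$.

For $i\in S$, let $m_i$ and $\ell_i$ be the values at $X_i$ of $m^{ab}_{\hat{\mathbf c}}$ and $\ell^{ab}_{\hat{\mathbf c}}$, with $a=\sigma_i$ and $b=\tau_i$. An optimal labeling assigns each point to a nearest centroid. Applying this to both labelings yields
$$0\le m_i\le\ell_i+Lh\,g(X_i).\tag{13}$$
The right side is at most $C(\gamma+1/n)^{1/2}\log n=o(1)$. So $X_i$ satisfies, up to $o(1)$, the affine inequalities defining both $\mathcal C_a$ and $\mathcal C_b$. By Farkas' lemma, an infeasible finite system stays infeasible under a small relaxation. Hence $a\sim b$ for large $n$.

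Now (9), (10) and (13) give
$$m_i\le C(\varepsilon+h)w_i^2\quad(i\in S),\qquad\sum_{i\in S}w_i^2\le Z(C(\varepsilon+h)).\tag{14}$$

Bounding $V_Q(\tau)$ by using the centers $Q\hat c_a$ in (12) gives $\Theta\le\sum_S\ell_i$. Also,
$$V(\sigma)+\sum_Sm_i=\sum_i\|X_i-\hat c_{\tau_i}\|^2\le V(\tau)+nh^2,$$
so $\sum_Sm_i\le\Theta+nh^2$. By (9) and (10), $\ell_i\le C\omega m_i+C\varepsilon w_i^2$. As $\omega\to0$, we conclude that
$$\Theta\le C\omega nh^2+C\varepsilon Z(C(\varepsilon+h)).\tag{15}$$

If $h\ge K/n$, Proposition 2.1, (12) and (15) imply $nh^2\le C\varepsilon Z(C(\varepsilon+h))$. Put $t_0=\varepsilon+1/n$. By (11) and Markov's inequality, for $2^j\ge K$,
$$\mathbb P\big(\mathcal G\cap\{2^jt_0<h\le2^{j+1}t_0\}\big)\le C2^{-j}.$$
Summing over $j$, and using (11) and (14), we get
$$h=O_P(t_0),\qquad N_n\le|S|\le\sum_{i\in S}w_i^2=O_P(\rho+1).\tag{16}$$
This is the upper bound in part 3.

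**Step 3: excluding near ties.** This step adapts the isolation argument of Mulmuley, Vazirani, and Vazirani [18] and Beier and Vöcking [3].

Let $\rho\to0$, so that $n\varepsilon\to0$. By (11), (15) and (16), $0\le\Theta=o_P(1/n)$. Fix $\eta>0$. By (11), (14) and (16), we can choose $K,M,M'$ such that the following hold with probability at least $1-\eta$ for large $n$:

- the event $\mathcal G$ occurs;
- every $i\in S$ satisfies $g(X_i)\le M$ and $X_i\in D(\hat{\mathbf c},M/n)$;
- at most $M'$ curves lie in $D(\hat{\mathbf c},(1+2K_1)M/n)$.

Let $I_i$ be the set of $j\ne i$ with $X_j\in D(\hat{\mathbf c}^{(i)},(1+K_1)M/n)$. It does not depend on $X_i$. On the above event, if $i\in S$, then (7) gives $S\subset I_i\cup\{i\}$ and $|I_i|\le M'$. Outside $I_i\cup\{i\}$, both $\sigma$ and $\tau$ follow the nearest-center rule of $\hat{\mathbf c}^{(i)}$.

Consider all pairs of labelings $\sigma',\tau'$ that follow this rule outside $I_i\cup\{i\}$. For each pair, let $q(x)$ be the value of $V(\tau')-V(\sigma')$ when $X_i$ is replaced by $x$. Adding $x$ to a cluster of size $l$ and centroid $c$ increases its sum of squares by $\frac l{l+1}\|x-c\|^2$. So $q$ is an affine function plus a multiple of $\|x\|^2$, and is convex or concave.

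Let $\mathcal Q_i$ consist of those $q$ for which $|q-m^{ab}_{\mathbf c^*}|\le\kappa^3g^2/2$ for some $a\neq b$. Let it be empty if $|I_i|>M'$. This family is independent of $X_i$ and has at most $k^{2M'+2}$ members.

For $i\in S$, consider the function $q$ of the actual pair $(\sigma,\tau)$, with $a=\sigma_i$ and $b=\tau_i$. It satisfies $q(X_i)=\Theta$. The cluster sizes diverge and the centroids tend to $\mathbf c^*$, so $q-m^{ab}_{\mathbf c^*}$ is a constant plus $o_P(1)g^2$. Evaluating at $X_i$ shows that the constant is $o_P(1)$. Hence $q\in\mathcal Q_i$, except on an event of vanishing probability.

For every $t>0$, Lemma 6.1(c) now gives
$$\mathbb P\{S\ne\emptyset\}\le\eta+o(1)+\sum_i\mathbb P\{\exists q\in\mathcal Q_i:|q(X_i)|\le t/n\}\le\eta+o(1)+Ck^{2M'+2}t .$$
Letting $n\to\infty$, then $t\to0$, then $\eta\to0$ proves part 1. ∎

### 6.5 Proof of Theorem 2.1: lower bounds

Let $A(\mathbf c,u)$ be the set of $x$ with $g(x)\le1/\kappa$ for which there are $a\ne b$ such that
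$$m^{ae}_{\mathbf c}(x)>u\ \text{ for all }e\ne a,\qquad(m^{ab}_{\mathbf c}-\ell^{ab}_{\mathbf c})(x)<-u .$$
These are points whose label is changed by the projection, with a margin of $u$.

**Lemma 6.5.** *Let $\varepsilon=\varepsilon_n$ be deterministic, with $n\varepsilon\to\infty$ and $\mathbb P\{\beta(\hat{\mathbf c})\ge\varepsilon\}\to1$. Put $u=\varepsilon/C_1$ for a sufficiently large constant $C_1$, and let $Y$ be the number of sample curves in $A(\hat{\mathbf c},u)$. Then $n\varepsilon/Y=O_P(1)$, and $\mathbb P\{N_n=0\}\to0$.*

*Proof.* On $\mathcal B$, the function $\beta$ and the coefficients in (9) are bounded uniformly in $\Pi$. Let $\mathbf c\in\mathcal B$ satisfy $\beta(\mathbf c)\ge\varepsilon$. Choose $a\sim b$ and a component $\nu$ with $\|y^{ab}_{\mathbf c}\|_\nu\ge\varepsilon$.

By Lemma 6.1(b), after exchanging $a$ and $b$ if necessary, the set
$$U^{ab}_{\mathbf c}\cap\{y^{ab}_{\mathbf c}>\varepsilon/C\}\cap\{3u<m^{ab}_{\mathbf c}<4u\}$$
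has $\nu$-mass at least $u/C$. On this set, $m-\ell=(1-s)m-y<-3u$ if $C_1$ is large. Hence $\mu(A(\mathbf c,3u))\ge u/C$.

For $t\ge0$, let $\mathcal E=\mathcal G\cap\{\beta(\hat{\mathbf c})\ge\varepsilon,\ Y\le t\}$. Suppose that $\mathcal E$ occurs and $X_{n+1}\in A(\hat{\mathbf c},3u)$. Since $nu\to\infty$, (7) gives
$$A(\hat{\mathbf c},3u)\subset A(\hat{\mathbf c}^+,2u)\subset A(\hat{\mathbf c},u).$$
Thus $X_{n+1}$ is one of at most $t+1$ curves of the enlarged sample in $A(\hat{\mathbf c}^+,2u)$. By exchangeability, this has probability at most $(t+1)/(n+1)$. Therefore
$$\mathbb P(\mathcal E)\le C(t+1)/(nu),$$
which proves the first claim.

If $h\le\kappa u/L$, each of these $Y$ curves has $\sigma_i=a$ while $\Pi X_i$ is strictly closer to $\Pi\bar c_b$ than to $\Pi\bar c_a$. Consequently,
$$h\le\kappa u/L\quad\Longrightarrow\quad|S|\ge Y.\tag{17}$$
If $N_n=0$, then $\tau=\sigma$ after relabeling, so $h=0$ and $Y=0$. This proves the second claim. ∎

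Lemmas 6.4 and 6.5, with $\varepsilon=\rho/(Cn)$, prove part 2.

For part 3, note that $\rho=o(n)$. By (16), $|S|=o_P(n)$, so $N_n=|S|$ with probability tending to one. If $h\le\kappa u/L$, use (17). Otherwise, comparing the centroids of the two partitions gives
$$\rho/C\le nh\le C\sum_{i\in S}g(X_i)\le C\Big(|S|\sum_{i\in S}w_i^2\Big)^{1/2}.$$
By (16), $\rho/N_n=O_P(1)$ in this case too. ∎

### 6.6 Proofs of Theorem 3.1 and Corollary 3.1

In part 2 of Theorem 3.1, $\beta(\mathbf c^*)=0$ and $\Delta^2\le\sum_{j>d}\lambda_j^2\le Cd^{1-2\theta}$. Thus $\rho\to0$.

In part 1, $\gamma\ge\lambda_{d+1}$ forces $d\to\infty$. Let $\mathcal A\subset L^2$ be the space of affine functions of $\Pi X$ with coefficients depending on $\Lambda$. Its dimension is at most $d'=J(d+1)$. Let $Tv$ be the projection of $\langle X-\mathbb EX,v\rangle$ on $\mathcal A^\perp$.

Fix $a\sim b$ and consider (9) at $\hat{\mathbf c}$. On $\mathcal G$, we have $|s|\le C\omega\le1/2$ for large $n$. Moreover,
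$$\frac y{1-s}=m-\frac{m-\ell}{1-s}\in2\langle X-\mathbb EX,\hat\delta\rangle+\mathcal A .$$
Hence $\beta(\hat{\mathbf c})\ge\|T\hat\delta\|$.

The $j$-th singular value of $T\Gamma^{1/2}$ is at least $\lambda_{j+d'}$. Compose $T$ with a contraction so that the first $d$ singular values become $\lambda_{d+d'}$ and the others vanish. Lemma 6.3 then gives $\beta(\hat{\mathbf c})\ge d^{1/2-\theta}/(C\sqrt n)$ with probability tending to one. Lemma 6.5 completes the proof. ∎

We turn to Corollary 3.1. For the true eigenfunctions, $\beta(\mathbf c^*)=0$, $\gamma\asymp d^{-\theta}$ and $\Delta\asymp d^{1/2-\theta}$, so Theorem 2.1 applies.

For the estimated ones, first let $d\to\infty$ with $d=o(n)$. Put $A=\Gamma+\lambda_dI$, so that $\operatorname{tr}(A^{-1}\Gamma)\le Cd$. For a centered Gaussian vector with covariance $\Sigma$ and $\operatorname{tr}\Sigma\le n\|\Sigma\|$, Koltchinskii and Lounici [10] show that
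$$\mathbb E\|\hat\Sigma-\Sigma\|\le C(\|\Sigma\|\operatorname{tr}\Sigma/n)^{1/2}.$$
Applied to $A^{-1/2}X$, this gives $A/2\preceq\hat\Gamma+\lambda_dI\preceq3A/2$ with probability tending to one.

On that event, $\|Q\hat\Gamma Q\|\le2\lambda_d$ and $\gamma\le\|QAQ\|\le6\lambda_d$. Since
$$\sum_{j>d}\lambda_j^2\le\Delta^2\le\sum_j\min(\lambda_j,\gamma)^2,$$
we again have $\Delta\asymp d^{1/2-\theta}$. The identity $(\lambda_1I-\hat\Gamma)Qe_1=Q(\Gamma-\hat\Gamma)e_1$ yields
$$\|Qe_1\|\le C\sqrt{\lambda_d}\,\|A^{-1/2}(\Gamma-\hat\Gamma)e_1\|=O_P\big(\sqrt{\lambda_dd/n}\big).$$
As $\beta(\mathbf c^*)\le C\sqrt\gamma\,\|Qe_1\|$, we obtain $\rho\asymp_P\sqrt n\,d^{1/2-\theta}$.

Theorem 2.1 holds for every deterministic sequence of projections. It therefore holds uniformly over projections that obey these bounds with fixed constants, and we may condition on the second sample.

Finally, $\gamma$, $\Delta$ and $\|Qe_1\|$ are nonincreasing in $d$, and $d_n^*=o(n)$. This removes the restriction $d=o(n)$ above the threshold. ∎

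### 6.7 Proofs of Proposition 4.1 and Corollary 2.1

For Brownian motion, $\lambda_j=\pi^{-2}(j-\frac12)^{-2}$ and $e_1(t)=\sqrt2\sin(\pi t/2)$. The principal component case is Corollary 3.1 with $\theta=2$.

For the other bases, use $\langle X,v\rangle=\int_0^1\big(\int_t^1v\big)\,dX_t$. It shows that $\beta(\mathbf c^*)$ is a fixed multiple of the $L^2$ distance from $F(t)=\int_t^1Qe_1$ to the line spanned by $\cos(\pi t/2)$.

*Fourier basis.* Let $d=2l+1$. The complex Fourier coefficients of $e_1$ are $a_j=-\sqrt2/(2\pi\mathrm ij)+O(j^{-2})$, and
$$F(t)=\sum_{|j|>l}a_j\frac{1-e^{2\pi\mathrm ijt}}{2\pi\mathrm ij}.$$
The constant part is asymptotic to $\sqrt2/(2\pi^2l)$, and the rest has norm $O(l^{-3/2})$. Constants are not multiples of $\cos(\pi t/2)$, so $\beta(\mathbf c^*)\asymp1/d$.

The coefficients of $X$ at frequency $j$ have variance $O(j^{-2})$. Hence $\gamma\le\Delta\le C/d$ and $\rho\asymp n/d$.

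*Haar basis.* Here $Q$ subtracts the mean on each of $d$ equal intervals. If $s$ is the fractional part of $td$, Taylor's formula gives
$$d^2F(t)=\tfrac12e_1'(t)\,s(1-s)+O(1/d).$$
This function converges weakly to $e_1'/12$, a multiple of $\cos(\pi t/2)$, while its squared norm tends to $\|e_1'\|^2/120$. Its squared distance to the line thus tends to $\|e_1'\|^2/720$, and $\beta(\mathbf c^*)\asymp d^{-2}$.

The restrictions of $QX$ to the $d$ intervals are independent rescaled copies of $X-\int_0^1X$. Hence $\gamma\asymp d^{-2}$ and $\Delta\asymp d^{-3/2}$, so that
$$\rho\asymp n/d^2+d^{-1/2}(n/d^2)^{1/2}.$$

In both bases $\sqrt n\gamma=o(\rho)$, and Theorem 2.1 gives Table 1. ∎

For Corollary 2.1, Lemma 6.4 gives
$$\rho\le Cn\operatorname{tr}(Q\Gamma Q)\le\frac{Cn}{\varphi_d}\sum_{j>d}\varphi_j\mathbb Ex_j^2\to0 .$$
For its last assertion, let $0<\varepsilon<1$. Take Brownian motion in the Fourier basis, $\varphi_j=j^{1-\varepsilon/2}$, and $d$ odd with $d\sim n^{1-\varepsilon/2}$. Then $\mathbb E\sum_j\varphi_jx_j^2<\infty$, and $\varphi_d\ge n^{1-\varepsilon}$ for large $n$. Proposition 4.1 gives $\mathbb P\{N_n=0\}\to0$. ∎
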